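# Optimal training of quantum support vector machines from a black-box feature map

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum support vector machine is specified by a circuit that encodes classical data in quantum states. Gentinetta, Thomsen, Sutter and Woerner showed, under a noisy halfspace assumption, that its dual training problem on $M$ points can be solved to accuracy $\varepsilon$ with $O(M^{4.67}/\varepsilon^2)$ uses of this circuit and its inverse. We lower this to $\tilde O(M^{11/6}/\varepsilon)$, which at fixed accuracy is less than the number of kernel entries. For arbitrary data we obtain $\tilde O(M^2/\varepsilon)$. For the primal problem, we replace their conditional bound $O(\min\{M^2/\varepsilon^6,1/\varepsilon^{10}\})$ by the unconditional $\tilde O(\min\{M/\varepsilon^2,1/\varepsilon^4\})$. Up to a factor of the number of feature qubits, these bounds also cover all other gates and the classical computation. Our algorithms use the encoding circuit coherently, but only as a black box on classically chosen inputs. They need no quantum random access memory and no controlled or conjugated version of the circuit. We prove worst-case lower bounds that match up to logarithmic factors, even when these resources are granted.

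## 1 Introduction

Kernel methods are one of the few parts of quantum machine learning that admit rigorous guarantees. A quantum support vector machine (QSVM) encodes each datum $x$ with a circuit $\mathcal E(x)$ and separates the resulting states by a hyperplane [2]. Its training problem is convex, it needs only classical access to the data, and it learns some tasks that are believed to be classically hard [3].

Gentinetta et al. [1] asked how many circuit evaluations are needed to approximate the ideal decision function within $\varepsilon$. They estimate each kernel entry by repeatedly measuring $\mathcal E(x_j)^\dagger\mathcal E(x_i)|0\rangle$. For the dual problem they prove the bound $O(M^{4.67}/\varepsilon^2)$, improving on $O(M^6/\varepsilon^2)$ in [3]. For the primal problem they analyze Pegasos [4], assuming that small errors do not affect its convergence.

Subsequent work has studied robust classifiers and the allocation of shots [5–7], and $O(M^4\log M)$ shots are known to suffice for a misclassification guarantee under a margin condition [8]. Other quantum training algorithms assume access to the data in superposition [9–11].

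The closest work to ours is that of Gil-Fuster et al. [12]. They show that one prediction with trained coefficients $\alpha$ takes $\Theta(\|\alpha\|_1/\varepsilon)$ coherent queries, where a query is implemented with $M$ uses of the feature map. Their best bound on individual uses is $\tilde O(\|\alpha\|_{2/3}/\varepsilon)$. They ask whether such improvements extend to training.

We determine the cost of training when the two operations of [1], namely $\mathcal E(x_i)$ and $\mathcal E(x_i)^\dagger$ for a classically chosen $i$, may be placed inside larger circuits. Every use is counted. There are three obstacles.

1. The feature vector of a state $\psi$ is $\psi\otimes\bar\psi$, and a black box does not supply $\bar\psi$. Conjugate queries cannot be simulated efficiently in general [13].
2. A direct implementation of one query in superposition over the training set takes $M$ uses of the feature map.
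3. Iterative solvers are sequential, whereas decision values are cheap to compute only in large batches.

We overcome them with, respectively, a trace formula that avoids conjugation, a scheduling method that lets many computations share their queries, and a batched form of coordinate descent. The resulting circuits are deep and wide, so the results concern fault-tolerant devices. They are not shot counts for the two-call circuit of [1].

**Results:** Table 1 compares the bounds.

| | dual, noisy halfspace | dual, arbitrary data | primal |
|---|---|---|---|
| bound of [1] | $O(M^{4.67}/\varepsilon^2)$ | – | $O(\min\{M^2/\varepsilon^6,1/\varepsilon^{10}\})$, conditional |
| our upper bound | $\tilde O(M^{11/6}/\varepsilon)$ | $\tilde O(M^2/\varepsilon)$ | $\tilde O(\min\{M/\varepsilon^2,1/\varepsilon^4\})$ |
| our lower bound | $\Omega(M^{11/6}/\varepsilon)$ | $\Omega(M^2/\varepsilon)$ | $\Omega(\min\{M/\varepsilon^2,1/\varepsilon^4\})$ |

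*Table 1: Uses of the feature map needed for accuracy $\varepsilon$ at every input, at fixed regularization. The first lower bound is for worst-case training sets with optimal value $O(M^{2/3})$ in magnitude, which is the only consequence of the noisy halfspace assumption that we use. Theorem 6 gives the parameter ranges.*

Section 2 defines the training problems and the cost model. Section 3 states the results and explains the methods. The proofs are in Appendices A–D.

## 2 Support vector machines

### 2.1 Quantum support vector machines

Let $\mathcal E(x)$ be a unitary on $q$ qubits. Write $|\psi(x)\rangle=\mathcal E(x)|0\rangle$ and $\rho(x)=|\psi(x)\rangle\langle\psi(x)|$. The kernel is $k(x,x')=\operatorname{tr}[\rho(x)\rho(x')]$. For data $x_1,\dots,x_M$ with labels $y_i\in\{\pm1\}$ and coefficients $\alpha\in\mathbb R^M$, set
$$W_\alpha=\sum_i\alpha_iy_i\rho(x_i),\qquad h_\alpha(x)=\operatorname{tr}[W_\alpha\rho(x)],\qquad Q_{ij}=y_iy_jk(x_i,x_j).$$
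The Frobenius norm of $W_\alpha$ satisfies $\|W_\alpha\|_F^2=\alpha^\top Q\alpha$.

For $\lambda>0$, the *dual problem* of [1] is
$$\min_{\alpha\ge0}\ f(\alpha)=\tfrac12\alpha^\top(Q+\lambda I)\alpha-\mathbf 1^\top\alpha.\tag{1}$$
By complementary slackness, its solution $\alpha^\star$ satisfies
$$S:=\|\alpha^\star\|_1=\|W_{\alpha^\star}\|_F^2+\lambda\|\alpha^\star\|^2=-2f(\alpha^\star).\tag{2}$$
The *primal problem*, in the normalization minimized by Pegasos, is
$$\min_{W=W^\dagger}\ \frac\lambda2\|W\|_F^2+\frac1M\sum_i\max\{0,1-y_i\operatorname{tr}[W\rho(x_i)]\}.\tag{3}$$
These are different problems, since (1) is dual to the squared hinge loss.

For either problem, let $W^\star$ be the optimal hyperplane and $h^\star(x)=\operatorname{tr}[W^\star\rho(x)]$. We call $\alpha$ *$\varepsilon$-accurate* if $|h_\alpha(x)-h^\star(x)|\le\varepsilon$ for every input $x$, as in [1, Appendix A.2]. This holds whenever $\|W_\alpha-W^\star\|_F\le\varepsilon$.

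### 2.2 Cost model

A *call* is one uncontrolled application of $\mathcal E(x)$ or $\mathcal E(x)^\dagger$ for a classically chosen $x$. One circuit evaluation in [1] is two calls.

An algorithm has *cost* $C$ if it makes at most $C$ calls and uses at most $qC$ further one- and two-qubit gates, measurements and classical arithmetic operations. If $\mathcal E$ has $G\ge q$ gates, the total running time is thus $O(GC)$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters.

## 3 Analytical complexity

### 3.1 Batched evaluation of decision functions

Both training algorithms rest on the following subroutine.

**Proposition 1.** *Let $x_1,\dots,x_m$ (sources) and $x'_1,\dots,x'_m$ (targets) be inputs, with repetitions allowed. For $\beta\in\mathbb R^m$, put $W=\sum_i\beta_i\rho(x_i)$ and $g_j=\operatorname{tr}[W\rho(x'_j)]$. Given $b\ge\|W\|_F$, $\zeta>0$ and $0<\delta<1/2$, there is an algorithm on $\tilde O(mq)$ qubits with cost*
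$$\tilde O\Big(\frac{mb+\sqrt m\,\|\beta\|_1}{\zeta}+m^{3/2}\Big)\tag{4}$$
*whose output is $\delta$-close in total variation to a random vector $\hat g$ with $|\hat g_j-g_j|\le\zeta$ for all $j$. The entries of $\hat g$ are independent, and the law of $\hat g_j$ depends only on $g_j$ and $(m,\beta,b,\zeta,\delta)$.*

In the leading term, the cost per target is governed by $\|W\|_F$, which can be much smaller than $\|\beta\|_1$.

The outer strategy is known. One applies the phase $e^{it\,u\cdot g}$ to a superposition of sign vectors $u$, and exploits the small norm of a randomly signed sum [14–16]. Our contribution is the implementation of this phase. We express $u\cdot g$ through polylogarithmically many overlaps of vectors that can be prepared without conjugation (Lemma 9). The phase is then accumulated by many identical routines that query the data in superposition.

These routines share their calls through a sorting network. Beals et al. [17] use such networks for parallel memory access, and [18] amortizes data loading in a related way. A memory cell can be copied to everyone who requests it, but a black-box call serves only one request. We therefore stagger the routines by random delays, as in packet routing [19], and learn the demand for each datum in advance (Lemmas 7 and 11).

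### 3.2 Dual optimization

**Theorem 2.** *Fix $\lambda>0$. Given $B\ge\sqrt S$ and $0<\varepsilon\le B$, one can compute a vector $\alpha\ge0$ that satisfies*
$$\|W_\alpha-W^\star\|_F^2+\lambda\|\alpha-\alpha^\star\|^2\le\varepsilon^2$$
*with probability at least $9/10$, at cost*
$$\tilde O\big(M^{3/2}B/\varepsilon\big).$$
*In particular, $\alpha$ is $\varepsilon$-accurate for (1). For $\lambda\le1$, the cost including its dependence on $\lambda$ is $\tilde O((M/\lambda)^{3/2}B/\varepsilon)$.*

The algorithm is randomized dual coordinate descent [20], with $\tilde O(M)$ steps and derivatives accurate to about $\varepsilon/\sqrt M$. The coordinates are drawn in advance. Once a block of steps is complete, Proposition 1 computes its effect on the next block. The blocks follow the dyadic schedule of online multiplication [21].

To compare with [1], we state the part of the noisy halfspace assumption [3, Lemma 14] that we need.

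**Assumption 3.** The labelled data are drawn independently from a distribution for which there is a Hermitian $W$ with $\|W\|_F=O(M^{1/3})$, with $|\operatorname{tr}[W\rho(x)]|=O(1)$ for all $x$, and with $\Pr[y\operatorname{tr}[W\rho(x)]<1]=O(M^{-1/3})$.

**Corollary 4.** *Fix $\lambda>0$ and let $\varepsilon\le1$. With probability at least $4/5$, an $\varepsilon$-accurate solution of (1) can be found at cost $\tilde O(M^2/\varepsilon)$ for arbitrary data, and at cost $\tilde O(M^{11/6}/\varepsilon)$ under Assumption 3.*

Prediction is no more expensive than training. By Proposition 1, the trained function can be evaluated within $\varepsilon$ at $M$ new inputs for $\tilde O(MB/\varepsilon+M^{3/2})$.

### 3.3 Primal optimization

**Theorem 5.** *Let $\lambda\varepsilon\le1$. For arbitrary data, an $\varepsilon$-accurate solution of (3) can be found with probability at least $9/10$ at cost*
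$$\tilde O\Big(\min\Big\{\frac M{(\lambda\varepsilon)^2},\ \frac1{(\lambda\varepsilon)^4}\Big\}\Big).$$

Here we subsample the data and run an accelerated gradient method [22], which tolerates gradient errors on a bounded domain [23]. Proposition 1 is applied to differences of iterates.

### 3.4 Lower bounds

**Theorem 6.** *Consider an algorithm that outputs an $\varepsilon$-accurate $\alpha$ with probability at least $2/3$, for every black-box feature map and every training set of at most $M$ points.*

*(a) For (1), suppose $\lambda\le1$, $12\le B\le\sqrt M$ and $\varepsilon\le B^2/(180\sqrt M)$. Then $\Omega(M^{3/2}B/\varepsilon)$ calls are needed in the worst case, even under the promise $S\le B^2$.*

*(b) For (3), suppose $\lambda\le1/96$, $M\ge4$ and $\varepsilon\le1/4$. Then $\Omega(\min\{M/\varepsilon^2,1/\varepsilon^4\})$ calls are needed in the worst case.*

*Both bounds hold with $q=O(\log M)$. They remain valid if calls may be controlled, conjugated, transposed, or made in superposition over the data.*

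Taking $B=M^{1/3}$ and $B=\sqrt M$ gives the dual entries of Table 1.

## 4 Conclusion

In the range of Theorem 6, the black-box complexity of the dual problem is $\tilde\Theta(M^{3/2}B/\varepsilon)$, and that of the primal problem is $\tilde\Theta(\min\{M/\varepsilon^2,1/\varepsilon^4\})$. Classical access to the data attains these rates. Quantum random access memory and conjugate circuits can save at most logarithmic factors in the number of calls.

Three questions remain open here. The dual algorithm uses $\tilde O(Mq)$ qubits, and we do not know the best cost with less memory. The lower bounds use accuracy at every input, so accuracy on the training set alone might be cheaper. Finally, we have not optimized the dependence on $\lambda$.

## A Rigorous analysis of the batched evaluation

Auxiliary notation is local to each appendix. Put $L=\|\beta\|_1$, which we may assume is positive. Let
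$$K=2+m+(b+L)/\zeta+1/\delta,\qquad \eta=K^{-C_0},\qquad \ell=\ln(1/\eta),$$
where $C_0$ is a large absolute constant. An error is *negligible* if it is at most $\sqrt\eta$ times a fixed polynomial in $K$ and $\ell$. The sum of all errors below is negligible, and hence at most $\delta$ for large $C_0$.

### A.1 Standard tools

A unitary *block-encodes* an operator if the operator is its block between subspaces where designated qubits are zero. We use three facts from [24, 25].

- **(T1)** Products and adjoints of block-encoded operators can be block-encoded by controlled uses of the given unitaries and gates on ancillas. So can linear combinations whose coefficients have absolute sum at most one. In particular, a projector is block-encoded by one controlled reflection.
- **(T2)** Suppose a unitary block-encodes an operator with singular values $\sin\vartheta$. Then $j$ rounds of amplitude amplification, using the unitary or its inverse $2j+1$ times, replace these values by $\sin((2j+1)\vartheta)$ and preserve the singular vectors.
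- **(T3)** If $H$ is Hermitian and block-encoded and $0\le\theta\le1$, then $e^{i\theta H}$ can be applied with error $\eta$. This takes $O(\ell)$ controlled uses of the encoding and its inverse, together with gates on ancillas whose number is polynomial in $\ell$ and the number of ancillas.

We may also assume that controlled calls are available, by a known argument (see [26]). Reserve one $q$-qubit register for each input $x$. To make a controlled call, swap the target with this register if the control is zero, make the call, and swap back.

If the reserved register holds an eigenvector of $\mathcal E(x)$ with eigenvalue $e^{i\varphi}$, this implements the controlled version of $e^{-i\varphi}\mathcal E(x)$, or of its inverse, up to a global phase. The entire computation is block diagonal in these eigenbases. Its output is therefore a mixture of the outputs for rephased feature maps, all of which have the same $\rho(x)$.

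### A.2 Sharing queries

Let $N$ be a power of two. Let $O_1,\dots,O_N$ be unitaries on $\tilde O(q)$ qubits whose controlled versions have cost $\tilde O(1)$. A *query* applies $\sum_kE_k\otimes O_k$, where $E_k=|k\rangle\langle k|$.

A *routine* is a circuit that starts in $|0\rangle$ and contains $T$ queries and $\tilde O(qT)$ other gates. If $\phi_t$ is its state before query $t$, its *load* is the probability vector
$$p_k=\frac1T\sum_{t=1}^T\|E_k\phi_t\|^2.$$

**Lemma 7.** *(a) Given $P\le N$ and numbers $c_k\ge0$, there is a randomized circuit of cost $\tilde O(T(N+\sum_kc_k))$, using the $O_k$ as black boxes, with the following property. If $c_k\ge Pp_k$ for all $k$, it produces the final state of $P$ copies of the routine, including its phase, with root mean square error at most $4T\sqrt{N\eta}$.*

*(b) At cost $\tilde O(NT)$ one can compute numbers with $\sum_kc_k\le6N$ that satisfy $c_k\ge Np_k$ for all $k$, except with probability $\tilde O(NT\sqrt\eta)$.*

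*Proof.* (a) Delay each copy by an independent uniform number of rounds in $\{0,\dots,T-1\}$. Each copy then makes one query per round, so $2T$ rounds suffice. Put $C_k=\lceil6c_k+\log_2(1/\eta)\rceil$.

In one round, form a record from the index and target registers of each active copy. For each $k$, add $C_k$ blank records with index $k$, numbered $1,\dots,C_k$. Then proceed as follows.

1. Sort the records by index, placing requests before blanks. Use a reversible sorting network of nearly linear size, which stores its comparison bits.
2. In one sweep, write into each blank the number $n_k$ of requests with its index. Mark all requests, and mark the blanks whose number exceeds $n_k$.
3. Sort again, placing the marked records first and ordering them by index. If all $n_k\le C_k$, the marked records of index $k$ now occupy $C_k$ positions that are known in advance.
4. At these positions apply $O_k$, controlled on the record being a request. Undo steps 1–3.

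The sorting and marking do not depend on the target registers, so all work qubits are restored. The round costs $\tilde O(N+\sum_kc_k)$ and is exact on the subspace where all $n_k\le C_k$.

Consider the ideal state in a fixed round. Over the delays and a hypothetical measurement of the indices, the copies request $k$ independently, each with probability at most $p_k$. Since $C_k\ge6Pp_k$, the Chernoff bound gives $\Pr[n_k>C_k]\le2^{-C_k}\le\eta$. Each round thus contributes root mean square error at most $2\sqrt{N\eta}$. The triangle inequality proves (a).

(b) Starting from $P=1$ and $c_k=1$, we double $P$ while maintaining $c_k\ge Pp_k$. Run (a), but stop each copy before an independent uniformly random query and measure its index. Stopping only reduces the requests. Up to the error in (a), this gives $P$ independent samples from $p$.

Repeat $R=\lceil8\ell\rceil$ times, and let $Z_k$ count the occurrences of $k$. If $Pp_k\ge1$, then $Z_k\ge RPp_k/2$ except with probability $\eta$. Whether or not $Pp_k\ge1$, it follows that
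$$c'_k:=4Z_k/R+2\ge2Pp_k .$$
Moreover, $\sum_kc'_k=4P+2N\le6N$. After $\log_2N$ stages we reach $P=N$. ∎

We will also need to bound loads for most sign vectors at once.

**Lemma 8.** *Let $u\in\{\pm1\}^m$ be uniform and $\Lambda=\|w(u)\|^2$, where $w$ is a polynomial of degree at most two with coefficients in a Hilbert space. Then*
$$\Pr[\Lambda>(e\ell)^2\,\mathbb E\Lambda]\le\eta,\qquad\Pr[\Lambda\ge\tfrac12\mathbb E\Lambda]\ge\tfrac1{324}.$$

*Proof.* For real polynomials of degree at most two and $p\ge2$, hypercontractivity gives $\|w\|_{L^p}\le(p-1)\|w\|_{L^2}$ [27, Theorem 9.21]. The triangle inequality in $L^{p/2}$, applied to the squared real coordinates, extends this to Hilbert spaces. Now use Markov's inequality with $p=\ell$ and the Paley–Zygmund inequality with $p=4$. ∎

### A.3 A trace formula without conjugates

Split each nonzero $\beta_i$ into $\lceil m|\beta_i|/L\rceil$ equal pieces. There are at most $2m$ pieces, each of magnitude at most $L/m$.

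Let $N\in[3m,6m)$ be a power of two. List states $\psi_1,\dots,\psi_N$ by taking first the targets, then the source state of each piece, and then arbitrary repetitions as padding. For $u\in\{\pm1\}^m$, define diagonal contractions $D_s=\operatorname{diag}(d_{s,k})$ for $s=0,1$. On the targets, $d_{0,k}=u_k$. On the pieces, $d_{1,k}$ is $m/L$ times the piece. All other entries are zero.

Set
$$|\chi_k\rangle=\frac{|0\rangle|0\rangle|\psi_k\rangle+|1\rangle|k\rangle|0\rangle}{\sqrt2},\qquad V=\frac1{\sqrt N}\sum_k|\chi_k\rangle\langle k|,\qquad\sigma=VV^\dagger,\qquad X_s=VD_sV^\dagger.$$
Since $\langle\chi_j|\chi_k\rangle=(\langle\psi_j|\psi_k\rangle+\delta_{jk})/2$, the nonzero eigenvalues of $\sigma$ lie in $[1/(2N),1]$. The supports of $D_0$ and $D_1$ are disjoint, so
$$\operatorname{tr}[X_0X_1]=\frac m{4N^2L}\,u\cdot g.\tag{5}$$
Furthermore,
$$\|X_1\|_F^2=\frac1{N^2}\Big(\frac{m^2}{4L^2}\|W\|_F^2+\frac34\sum_kd_{1,k}^2\Big)\le\frac{b^2}{L^2}+\frac1N,\qquad\mathbb E_u\|X_0\|_F^2=\frac m{N^2}.$$
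Put $r=b/L+e\ell/\sqrt N$, and call $u$ *regular* if $\|X_0\|_F,\|X_1\|_F\le r$. By Lemma 8, all but a fraction $\eta$ of sign vectors are regular.

For $\tau>0$, expand
$$e^{-\tau\sin^2\vartheta}=\sum_{j\in\mathbb Z}\gamma_je^{2ij\vartheta},\qquad\gamma_j=e^{-\tau/2}I_j(\tau/2),$$
where $I_j$ is the modified Bessel function. The $\gamma_j$ are positive, even in $j$, and decrease to zero with $|j|$. Since $\gamma_0=\pi^{-1}\int_0^\pi e^{-\tau\sin^2\vartheta}d\vartheta$, we have $\kappa:=1/\gamma_0=\Theta(\sqrt{1+\tau})$. Multiplying the expansion by $\kappa\sin\vartheta$ gives
$$\kappa\sin\vartheta\,e^{-\tau\sin^2\vartheta}=\sum_{j\ge0}\kappa(\gamma_j-\gamma_{j+1})\sin((2j+1)\vartheta).\tag{6}$$
The right side is a convex combination, so $F=\kappa e^{-\tau\sigma}V$ is a contraction. Define
$$Y_s=FD_sF^\dagger V=\kappa e^{-\tau\sigma}X_sF,\qquad\text{so that}\qquad\|Y_s\|_F\le\kappa\|X_s\|_F.\tag{7}$$
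We write $|Y\rangle=\sum_kY|k\rangle\otimes|k\rangle$ for vectorization. The quantities $\kappa$, $F$ and $Y_s$ depend on $\tau$.

**Lemma 9.** *There are $\tilde O(1)$ explicit values $\tau\le N\ell$ and weights $0<\omega_\tau=O(\kappa^{-2})$ such that, for every $u$,*
$$\operatorname{tr}[X_0X_1]=\sum_\tau\omega_\tau\operatorname{Re}\langle Y_0|Y_1\rangle+O(\eta).$$

*Proof.* We have $\langle Y_0|Y_1\rangle=\kappa^4\operatorname{tr}[X_0e^{-2\tau\sigma}X_1e^{-2\tau\sigma}\sigma]$. Both $X_s$ are supported on the range of $\sigma$. Take an eigenbasis of this range, with eigenvalues $\sigma_i$, and put $z_{ij}=2(\sigma_i+\sigma_j)\in[2/N,4]$. The $X_s$ are Hermitian, so adding the complex conjugate symmetrizes the last factor $\sigma$:
$$\frac4{\kappa^4}\operatorname{Re}\langle Y_0|Y_1\rangle=\sum_{i,j}(X_0)_{ij}(X_1)_{ji}\,z_{ij}e^{-\tau z_{ij}}.\tag{8}$$

We discretize $\int_0^\infty ze^{-\tau z}d\tau=1$ on a geometric grid, as in [28]. For $\tau_\nu=e^{\nu/\ell}$ and any $z>0$, Poisson summation and $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$ give
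$$\frac1\ell\sum_{\nu\in\mathbb Z}z\tau_\nu e^{-z\tau_\nu}=\sum_{k\in\mathbb Z}\Gamma(1+2\pi ik\ell)\,z^{-2\pi ik\ell}=1+O(\eta).$$
Let $z\in[2/N,4]$. The terms with $\tau_\nu<\eta$ sum to $O(\eta)$. For $\tau_\nu>N\ell$ we have $e^{-z\tau_\nu}\le\eta e^{-z\tau_\nu/2}$, so these terms also sum to $O(\eta)$, by the same identity at $z/2$.

Keep the remaining values and set $\omega_\tau=4\tau/(\ell\kappa^4)$. The claim follows from (8), because $\sum_{ij}|(X_0)_{ij}(X_1)_{ji}|\le\|X_0\|_F\|X_1\|_F\le1$. ∎

### A.4 The phase routine and its load

Depending on instruction qubits in its input, let $O_k$ do nothing, prepare $\chi_k$, undo that preparation, or apply the *weight gate*
$$\begin{pmatrix}d&\sqrt{1-d^2}\\ \sqrt{1-d^2}&-d\end{pmatrix},\qquad d=d_{s,k},$$
where $s$ is read from a qubit. Each $O_k$ has cost $\tilde O(1)$. Only the weight gate depends on $u$, and it is affine in $u$ because $u_k^2=1$.

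One query prepares $|V\rangle$, and one query block-encodes $D_s$. One query also block-encodes $V$: prepare $\chi_k$ and project the index onto the uniform superposition.

Fix one value of $\tau$ from Lemma 9. By (6), (T1) and (T2), we can block-encode $F$ by controlling the number $j$ of amplification rounds. The terms with $j\ge J$ have total weight $\kappa\gamma_J$. Evaluating $\sum_j\gamma_je^{aj}=e^{\tau(\cosh a-1)/2}$ at $a=(1+\tau)^{-1/2}$ shows that $\gamma_J\le2e^{-J/\sqrt{1+\tau}}$. Hence $\tilde O(\kappa)$ queries give error $O(\eta)$.

Let $\mathcal A$ be the circuit that prepares $|+\rangle_s|V\rangle$, applies the encodings of $F^\dagger$, $D_s$ and $F$, and multiplies the success amplitude by $1/4$. It makes $T_0=\tilde O(\kappa)$ queries, exactly one of which uses the weight gate. Let $\Pi$ project onto success, and write $\Psi=\mathcal A|0\rangle$ and $v=\Pi\Psi$. Let $\Xi$ flip the qubit $s$ on the range of $\Pi$ and act as the identity on its complement. Then $\|v\|\le1/4$ and
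$$v=\frac{|0\rangle|Y_0\rangle+|1\rangle|Y_1\rangle}{4\sqrt2}+O(\eta),\qquad\langle v|\Xi|v\rangle=\frac1{16}\operatorname{Re}\langle Y_0|Y_1\rangle+O(\eta).\tag{9}$$

Let $n$ be the largest odd integer not exceeding $\max\{1,1/(2\kappa r)\}$. Then
$$\frac1{6r}\le n\kappa\le\tilde O(\sqrt N).\tag{10}$$
For regular $u$, (7) gives $\|v\|\le\kappa r/2$, and therefore $n\|v\|\le1/4$.

**Lemma 10.** *For $0\le\theta\le1$ there is a routine with $\tilde O(n\kappa)$ queries that, for every regular $u$, ends within $O(\eta)$ of*
$$\exp\big(i\theta n^2\langle v|\Xi|v\rangle/4\big)\,|0\rangle.$$

*Proof.* Write $\|v\|=\sin\vartheta$, so that $n\vartheta\le1/2$. Project onto $\Psi$, perform $(n-1)/2$ Grover iterations with the reflections about $\Psi$ and $\Pi$, and project with $\Pi$. This block-encodes
$$Z=\frac{\sin n\vartheta}{\sin\vartheta}\,|v\rangle\langle\Psi|.$$

To remove the nonlinearity, use the series
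$$n\sin\Big(\frac{\arcsin x}n\Big)=\sum_{j\ge0}a_jx^{2j+1},\qquad a_j=\frac1{(2j+1)!}\prod_{i=1}^j\big((2i-1)^2-n^{-2}\big).$$
Its coefficients are nonnegative and sum to $n\sin(\pi/2n)<2$. Since $\|Z\|\le1/2$, (T1) gives an encoding of
$$\tilde Z=\frac12\sum_{j\le\ell}a_j(ZZ^\dagger)^jZ=\frac n2|v\rangle\langle\Psi|+O(\eta).$$
The Hermitian operator $H=\tilde Z^\dagger\Xi\tilde Z$ is then within $O(\eta)$ of $\frac{n^2}4\langle v|\Xi|v\rangle\,|\Psi\rangle\langle\Psi|$.

The routine applies $\mathcal A$, then $e^{i\theta H}$ by (T3), then $\mathcal A^\dagger$. It uses $\tilde O(n)$ controlled reflections about $\Psi$. Each consists of $\mathcal A^\dagger$, a controlled reflection about $|0\rangle$, and $\mathcal A$. ∎

The load of this routine need not be uniform, and it depends on $u$. The next lemma gives one allocation that serves almost every $u$.

**Lemma 11.** *At cost $\tilde O(N^{3/2})$ one can compute numbers with $\sum_kc_k=\tilde O(N)$ that have the following property, except with negligible probability. For all but a fraction $N\eta$ of sign vectors $u$, and for all $\theta$, the load of the routine in Lemma 10 satisfies $Np_k\le c_k$ for every $k$.*

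*Proof.* For a vector $\phi$, let $\pi_k(\phi)$ be the average squared norm of the component with index $k$, over the $T_0$ queries made when $\mathcal A^\dagger$ is applied to $\phi$. Then $\sqrt{\pi_k}$ is a seminorm. Queries commute with $E_k$, so an application of $\mathcal A$ that ends in $\phi$ has the same average. Put
$$\Lambda_k(u)=\pi_k(\Psi)+n^2\pi_k(v)+n^2\pi_k(\Xi v).$$
The vectors $\Psi$, $v$ and $\Xi v$ are affine in $u$, as is every initial segment of $\mathcal A^\dagger$. Hence Lemma 8 applies to $\Lambda_k$.

*The load is $\tilde O(\Lambda_k)$.* Between its initial $\mathcal A$ and final $\mathcal A^\dagger$, the routine consists of gates on external ancillas and of the operations $I-2\Pi$, $\Xi$ and $I-2|\Psi\rangle\langle\Psi|$, controlled by these ancillas. Between such operations its state can be written as
$$(\Psi-v)\otimes w_0+v\otimes w_1+\Xi v\otimes w_2,$$
where initially $w_0=w_1=|0\rangle$ and $w_2=0$.

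Ancilla gates and the controlled operations $I-2\Pi$ and $\Xi$ act isometrically on the pair $(w_1,w_2)$. A controlled reflection about $\Psi$ adds a vector $\Psi\otimes w$ with $\|w\|\le2$. Thus $\|w_1\|,\|w_2\|=\tilde O(n)$ throughout. Applying $I-\Pi$ to the state shows that $\|w_0\|\le2$.

Every query belongs to an $\mathcal A^\dagger$ that starts in such a state or an $\mathcal A$ that ends in one. The triangle inequality gives $p_k\le C\Lambda_k(u)$ for an explicit $C=\tilde O(1)$.

*Bounding $\mathbb E\Lambda_k$ from samples.* For a classically chosen regular $u$, consider three test routines. The first prepares $\Psi$. The second also performs the $(n-1)/2$ Grover iterations and copies the value of $\Pi$ to an ancilla. The third does the same and then applies $\Xi$. Each preparation uses $\mathcal A^{\pm1}$ at most $n$ times.

Each test routine then applies $\mathcal A^\dagger$ followed by $\mathcal A$, and does so $n$ times. This part accounts for at least two thirds of its queries. Since $\sin n\vartheta\ge(n/2)\sin\vartheta$, the three loads are at least
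$$\tfrac23\pi_k(\Psi),\qquad\tfrac{n^2}6\pi_k(v),\qquad\tfrac{n^2}6\pi_k(\Xi v).$$
Their sum is at least $\Lambda_k(u)/6$.

Draw $\lceil324\ell\rceil$ independent sign vectors. Except with negligible probability, all are regular and, by Lemma 8, for each $k$ one of them has $\Lambda_k\ge\frac12\mathbb E\Lambda_k$. Apply Lemma 7(b) to all their test routines and add the results. By (10) this costs $\tilde O(N^{3/2})$. It gives numbers with $\bar c_k\ge N\,\mathbb E\Lambda_k/12$ and $\sum_k\bar c_k=O(N\ell)$.

Set $c_k=12C(e\ell)^2\bar c_k$. The upper tail in Lemma 8 and a union bound over $k$ finish the proof. ∎

### A.5 Justification of Proposition 1

Apply Lemma 11 for each $\tau$. Then store $u$ in $m$ qubits in uniform superposition, and let the weight gate in $O_k$ read the $k$th qubit as a control. All subsequent routines are block diagonal in $u$. The sign vectors that are irregular or exceptional in Lemma 11 have negligible total weight.

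For $0<t\le1/(4\zeta)$, put $t'=4N^2Lt/m$. By (5), (9) and Lemma 9,
$$t\,u\cdot g=\sum_\tau16\,t'\omega_\tau\langle v|\Xi|v\rangle$$
up to a negligible error. For each $\tau$, the corresponding phase is produced by $\lceil64t'\omega_\tau/n^2\rceil$ runs of Lemma 10 with a suitable common $\theta$.

Execute these runs in batches of at most $N$ by Lemma 7(a), reusing the registers. A batch costs $\tilde O(Nn\kappa)$. By (10) and $\omega_\tau=O(\kappa^{-2})$, applying $e^{it\,u\cdot g}$ therefore costs
$$\sum_\tau\tilde O\Big(\Big(\frac{t'}{n^2\kappa^2}+N\Big)n\kappa\Big)=\tilde O(t'r+N^{3/2})=\tilde O\big(t(mb+\sqrt mL)+m^{3/2}\big).$$

It remains to read out $g$. Suppose we have estimates with $|\hat g_j-g_j|\le\Delta$, starting from $\hat g=0$ and $\Delta=b$. While $\Delta>\zeta$, take $t=1/(4\Delta)$ and apply the phase above, followed by the one-qubit rotations $e^{-it\,u\cdot\hat g}$.

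With exact phases, the result is a product state whose $j$th qubit has relative phase $\varphi_j=2t(g_j-\hat g_j)\in[-\frac12,\frac12]$. A Pauli measurement of this qubit has mean $\sin\varphi_j$. Thus $O(\ell)$ repetitions determine $\varphi_j$ within $1/4$, except with probability $\eta$, which halves $\Delta$. Logarithmically many stages give the cost (4).

With exact phases, the qubits are processed independently, and the procedure for qubit $j$ depends on the targets only through $g_j$. Replace any inaccurate final estimate in this exact process by $g_j$. The resulting vector has the properties stated in the proposition, and the actual output differs from it by a negligible total variation distance. ∎

## B Rigorous analysis of the dual approach

### B.1 Justification of Theorem 2

*The algorithm.* Set
$$a=1+\lambda,\qquad T=\Big\lceil\frac{4aM}\lambda\ln\frac{40B^2}{\varepsilon^2}\Big\rceil,\qquad\zeta^2=\frac{\lambda\varepsilon^2}{640M}.$$
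Draw independent uniform indices $i_1,\dots,i_{2T}\in\{1,\dots,M\}$ and start from $\alpha^0=0$. At step $t\le T$, with $i=i_t$, obtain an estimate $\hat G$ of
$$G=\partial_if(\alpha^{t-1})=y_ih_{\alpha^{t-1}}(x_i)+\lambda\alpha_i^{t-1}-1.$$
Form $\alpha^t$ by adding $\Delta_t=\max\{-\alpha_i^{t-1},-\hat G/(2a)\}$ to coordinate $i$. The output is $\alpha^T$.

The estimates are obtained as follows. After step $t<T$, let $m$ be the largest power of two dividing $t$. Apply Proposition 1 with

- sources $x_{i_s}$ and coefficients $y_{i_s}\Delta_s$ for $t-m<s\le t$;
- targets $x_{i_s}$ for $t<s\le t+m$;
- $b=3B$, precision $\zeta/\log_2(2T)$, and $\delta=1/(100T)$.

The source intervals of the applications that have step $t$ as a target partition $\{1,\dots,t-1\}$, according to the binary expansion of $t-1$. Summing their at most $\log_2(2T)$ outputs estimates $h_{\alpha^{t-1}}(x_{i_t})$.

We first analyze the ideal process, in which each application returns the vector $\hat g$ of Proposition 1. Then $|\hat G-G|\le\zeta$, provided the bound $b=3B$ was valid in all earlier applications.

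*One step.* Put $\Phi_t=f(\alpha^t)-f(\alpha^\star)$. Optimality of $\alpha^\star$ implies
$$2\Phi_t\ge\|W_{\alpha^t}-W^\star\|_F^2+\lambda\|\alpha^t-\alpha^\star\|^2.\tag{11}$$
We have $\Phi_t-\Phi_{t-1}=G\Delta_t+\frac a2\Delta_t^2$, and $\Delta_t$ minimizes $\hat Gd+ad^2$ over $d\ge-\alpha_i^{t-1}$. Use $\zeta|\Delta_t|\le\frac a4\Delta_t^2+\zeta^2/a$ and $\zeta|d|\le ad^2+\zeta^2/a$. For every such $d$, this gives
$$\Phi_t-\Phi_{t-1}+\frac a4\Delta_t^2\le\hat G\Delta_t+a\Delta_t^2+\frac{\zeta^2}a\le Gd+2ad^2+\frac{2\zeta^2}a.\tag{12}$$

*Boundedness.* Take $d=0$ and sum. Since $\Phi_0=S/2$ and $\ln x\le x/2$,
$$\Phi_t+\frac a4\sum_{s\le t}\Delta_s^2\le\frac{B^2}2+\frac{\varepsilon^2}{40}\ln\frac{40B^2}{\varepsilon^2}\le B^2.\tag{13}$$
By (11), any two of $W_{\alpha^0},\dots,W_{\alpha^t}$ are within $2\sqrt2B<3B$ of each other. By induction, the bound $b=3B$ is always valid.

*Convergence.* The law of each entry of $\hat g$ depends on no other target. In the ideal process, we may therefore postpone sampling $i_t$ and the entries for step $t$ until that step. In particular, $i_t$ is independent of $\alpha^{t-1}$.

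In (12), take $d=\theta(\alpha_i^\star-\alpha_i^{t-1})$ with $\theta=\lambda/(4a)$. By strong convexity, the average of $Gd+2ad^2$ over $i$ is
$$\frac\theta M\Big(\nabla f(\alpha^{t-1})^\top(\alpha^\star-\alpha^{t-1})+\frac\lambda2\|\alpha^\star-\alpha^{t-1}\|^2\Big)\le-\frac\theta M\Phi_{t-1}.$$
Hence
$$\mathbb E\Phi_T\le e^{-\theta T/M}\frac{B^2}2+\frac{8M\zeta^2}\lambda\le\frac{\varepsilon^2}{40}.$$
Markov's inequality and (11) give the required accuracy with probability at least $19/20$. The actual process differs from the ideal one by at most $T\delta=1/100$ in total variation.

*Cost.* For each of the logarithmically many values of $m$, there are at most $T/m$ applications, and their source intervals are disjoint. By (13), $\sum_t|\Delta_t|\le2B\sqrt T$. Summing (4) gives
$$\tilde O\big(TB/\zeta+T^{3/2}\big),$$
and we abort if the actual process exceeds this budget. Substituting $T$ and $\zeta$ and using $\varepsilon\le B$ proves the theorem. ∎

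### B.2 Justification of Corollary 4

For a Hermitian $W$, put $\xi_i=\max\{0,1-y_i\operatorname{tr}[W\rho(x_i)]\}$. By (2) and Cauchy–Schwarz,
$$S=\sum_i\alpha_i^\star\le\operatorname{tr}[WW^\star]+\xi^\top\alpha^\star\le\sqrt{S}\,\big(\|W\|_F^2+\|\xi\|^2/\lambda\big)^{1/2}.$$
Thus $S\le\|W\|_F^2+\|\xi\|^2/\lambda$.

Taking $W=0$ gives $S\le M/\lambda$ for all data. The operator in Assumption 3 gives $\mathbb ES=O(M^{2/3})$, so $S=O(M^{2/3})$ with probability at least $9/10$. Apply Theorem 2 with $B=\Theta(\sqrt M)$ and $B=\Theta(M^{1/3})$, respectively. ∎

## C Rigorous analysis of the primal approach

This appendix proves Theorem 5.

*Subsampling.* We use a standard stability argument [29, Chapter 5]. If $M>M_0=\lceil80/(\lambda\varepsilon)^2\rceil$, replace the training set by $M_0$ independent uniform samples from it.

There are subgradients $G_i$ of the individual losses at $W^\star$ with $\|G_i\|_F\le1$ and $\lambda W^\star+M^{-1}\sum_iG_i=0$. The sampled objective therefore has a subgradient at $W^\star$ whose expected squared norm is at most $1/M_0$. By $\lambda$-strong convexity and Markov's inequality, its minimizer is within $\varepsilon/2$ of $W^\star$ with probability at least $19/20$. It remains to reach Frobenius error $\varepsilon/2$ when $M\le M_0$.

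*The iteration.* The dual of (3) minimizes $f_0(\alpha)=\frac12\alpha^\top Q\alpha-\mathbf 1^\top\alpha$ over the box $\mathcal B=[0,1/(\lambda M)]^M$. Any minimizer $\alpha^\star$ satisfies $W_{\alpha^\star}=W^\star$ and
$$f_0(\alpha)-f_0(\alpha^\star)\ge\tfrac12\|W_\alpha-W^\star\|_F^2\qquad(\alpha\in\mathcal B).$$
The box has $\ell_1$-diameter $1/\lambda$, and $\|Q\|\le M$.

Let $T=\lceil6/(\lambda\varepsilon)\rceil$, $\zeta=1/(\lambda T^2)$ and $\theta_k=2/(k+2)$. Starting from $\alpha^0=z^0=0$, compute for $0\le k<T$
$$\begin{aligned}v^k&=(1-\theta_k)\alpha^k+\theta_kz^k,\\ z^{k+1}&=\arg\min_{z\in\mathcal B}\Big\{\hat G_k^\top z+\tfrac{M\theta_k}2\|z-z^k\|^2\Big\},\\ \alpha^{k+1}&=(1-\theta_k)\alpha^k+\theta_kz^{k+1},\end{aligned}$$
where $\|\hat G_k-\nabla f_0(v^k)\|_\infty\le\zeta$. The minimization is a coordinatewise clipping.

Smoothness and convexity give
$$f_0(\alpha^{k+1})\le(1-\theta_k)f_0(\alpha^k)+\theta_k\Big(f_0(v^k)+\nabla f_0(v^k)^\top(z^{k+1}-v^k)+\tfrac{M\theta_k}2\|z^{k+1}-z^k\|^2\Big).$$
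Now compare $z^{k+1}$ with $\alpha^\star$ in the strongly convex minimization that defines $z^{k+1}$. The gradient error contributes at most $\zeta\|z^{k+1}-\alpha^\star\|_1\le\zeta/\lambda$. With $\Phi_k=f_0(\alpha^k)-f_0(\alpha^\star)$, we obtain
$$\Phi_{k+1}\le(1-\theta_k)\Phi_k+\tfrac{M\theta_k^2}2\big(\|\alpha^\star-z^k\|^2-\|\alpha^\star-z^{k+1}\|^2\big)+\theta_k\zeta/\lambda.$$

Divide by $\theta_k^2$ and sum, using $\theta_0=1$, $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ and $M\|\alpha^\star\|^2\le\lambda^{-2}$. This yields
$$\frac{(T+1)^2}4\Phi_T\le\frac1{2\lambda^2}+\frac\zeta\lambda\cdot\frac{T(T+3)}4.$$
Thus $\Phi_T\le4/(\lambda T)^2\le\varepsilon^2/9$, and the Frobenius error is below $\varepsilon/2$.

*Cost.* We know $Qv^0=0$. For $k\ge1$, let $m$ be the largest power of two dividing $k$. Estimate $Q(v^k-v^{k-m})$ by Proposition 1, with all $M$ points as sources and targets, $b=\|v^k-v^{k-m}\|_1$, precision $\zeta/\log_2(2T)$ and $\delta=1/(100T)$. Add the result to the stored estimate of $Qv^{k-m}$. Each gradient accumulates at most $\log_2(2T)$ errors, so all gradients are accurate with probability at least $99/100$.

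Write $k-m=2jm$. If $j=0$, then $b\le1/\lambda$. For every $i$, both $\|v^i-\alpha^i\|_1$ and $\|\alpha^{i+1}-\alpha^i\|_1$ are at most $\theta_i/\lambda$. For $j\ge1$ we therefore have
$$b\le(m+2)\theta_{2jm}/\lambda\le3/(\lambda j).$$
Summing over $m$ and $j$ shows that the values of $b$ total $O(\lambda^{-1}\log^2T)$. By (4), the cost is
$$\tilde O\big(M/(\lambda\zeta)+TM^{3/2}\big)=\tilde O(MT^2),$$
where we used $M\le M_0=O(T^2)$. Together with the subsampling step, this proves Theorem 5. ∎

## D Rigorous analysis of the lower bounds

### D.1 A family of training sets

For $\xi$ in the unit ball of $\mathbb R^{n+1}$, define a unit vector in $\mathbb R\oplus\mathbb R^{n+1}$ by
$$\psi(\xi)=\Big(s,\frac\xi{2s}\Big),\qquad s=\sqrt{\frac{1+\sqrt{1-\|\xi\|^2}}2}.$$
Its kernel satisfies
$$k(\xi,\xi')-k(\xi,-\xi')=\xi^\top\xi',\qquad k(-\xi,-\xi')=k(\xi,\xi').\tag{14}$$
We prepare $\psi(\xi)$ from $|0\rangle=(1,0)$ by the reflection about the line through $|0\rangle+\psi(\xi)$. This matrix equals its inverse, its transpose and its conjugate. On $\|\xi\|\le3/4$ it is Lipschitz in $\xi$, in operator norm and with an absolute constant.

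Let $n$ be even, and let $z\in\{\pm1\}^n$ satisfy $z_{2l}=-z_{2l-1}$, so that $z$ carries $n/2$ hidden bits. Given $0<c\le1/4$ and $0<\omega\le1/2$, put $P=nc^2$. Put $\Lambda=\lambda+\omega^2$ for problem (1) and $\Lambda=\omega^2$ for problem (3). Suppose that
$$\Lambda\le P,\qquad10\varepsilon c^2\sqrt n\le\omega.\tag{15}$$
Then $\gamma:=10\varepsilon\Lambda/(\omega\sqrt n)$ satisfies $P\gamma\le\Lambda$ and $\gamma\le1$. With the standard basis $e_0,\dots,e_n$, set
$$\xi_j=c(1+\gamma z_j)e_0+\omega e_j,\qquad j=1,\dots,n.$$
These vectors have norm below $3/4$.

The training inputs are $2n$ names $(j,\pm)$ with labels $\pm1$, which the black box encodes as $\psi(\pm\xi_j)$. The remaining inputs are the vectors $\xi$ of the unit ball, encoded as $\psi(\xi)$ independently of $z$.

Give both $(j,+)$ and $(j,-)$ the coefficient $a_j$. By (14), the gradient of $f$, or of $f_0$ in the case of (3), vanishes if
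$$\Lambda a_j+c^2(1+\gamma z_j)\sum_i(1+\gamma z_i)a_i=1\qquad\text{for all }j.$$
Since $\sum_jz_j=0$, the solution is
$$a_j=\frac{\Lambda+P\gamma(\gamma-z_j)}{\Lambda\big(\Lambda+P(1+\gamma^2)\big)}\in[0,3/P].$$
These coefficients are optimal for (1). They are optimal for (3) provided they lie in its box, which holds if $3/P\le1/(2\lambda n)$.

Within each pair $\{2l-1,2l\}$, the coefficient with $z_j=-1$ is the larger one, by at least
$$\frac{2\gamma}{3\Lambda}=\frac{20\varepsilon}{3\omega\sqrt n}.\tag{16}$$

### D.2 Justification of Theorem 6

*An accurate output reveals most bits.* Let $\alpha$ be $\varepsilon$-accurate, and let $\hat a_j$ be the mean of its coefficients at $(j,+)$ and $(j,-)$. By (14),
$$h_\alpha(\xi)-h_\alpha(-\xi)=2\,\xi^\top\sum_j\hat a_j\xi_j.$$
The same identity holds for $h^\star$ with $a$ in place of $\hat a$. Hence $\|\sum_j(\hat a_j-a_j)\xi_j\|\le\varepsilon$, which implies $\|\hat a-a\|\le\varepsilon/\omega$.

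Guess each bit from the order of the two values $\hat a_j$ in its pair. A wrong guess contributes at least half the square of (16) to $\|\hat a-a\|^2$. There are thus at most $9n/200$ wrong guesses, fewer than a tenth of the bits. For uniform $z$, an algorithm with success probability $2/3$ guesses a uniformly chosen bit correctly with probability at least $0.6$.

*Revealing the bits takes many calls.* We use the adversary method [30]. Defer all measurements and allow queries in superposition over the inputs. Let $\phi_z$ be the state of the algorithm, let $z^l$ be $z$ with bit $l$ flipped, and put
$$\Phi=\sum_{l=1}^{n/2}\mathbb E_z|\langle\phi_z|\phi_{z^l}\rangle|.$$
Initially $\Phi=n/2$. Two equally likely pure states with overlap $o$ can be distinguished with probability at most $\frac12+\frac12\sqrt{1-o^2}$. By concavity, the final value of $\Phi$ is at most $0.98\,n/2$.

Let $\Pi_l$ project onto queries to the four training inputs that depend on bit $l$. These projectors are mutually orthogonal. The query operators for $z$ and $z^l$ agree outside the range of $\Pi_l$ and differ by $O(c\gamma)$ on it. One query therefore changes $\Phi$ by at most
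$$O(c\gamma)\sum_l\mathbb E_z\big[\|\Pi_l\phi_z\|\,\|\Pi_l\phi_{z^l}\|\big]\le O(c\gamma)\,\mathbb E_z\sum_l\|\Pi_l\phi_z\|^2=O(c\gamma).$$
The number of calls is consequently
$$\Omega\Big(\frac n{c\gamma}\Big)=\Omega\Big(\frac{n^{3/2}\omega}{c\Lambda\varepsilon}\Big).\tag{17}$$

*Part (a).* Take $n=2\lfloor M/4\rfloor$, $c=3/B$ and $\omega=1/2$. Then $P\ge9/4\ge\Lambda$, and the bound on $\varepsilon$ gives the second condition in (15). Also $S=2\sum_ja_j\le6/c^2\le B^2$. Equation (17) becomes $\Omega(M^{3/2}B/\varepsilon)$.

*Part (b).* Let $n$ be the largest even integer not exceeding $\min\{M/2,1/(4\varepsilon^2)\}$. Take $c=1/4$ and $\omega=\varepsilon\sqrt n\le1/2$. Condition (15) holds because $\varepsilon\le1/4$. The box constraint $48/n\le1/(2\lambda n)$ holds because $\lambda\le1/96$. Equation (17) becomes $\Omega(n/\varepsilon^2)=\Omega(\min\{M/\varepsilon^2,1/\varepsilon^4\})$. ∎
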